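# SUPERLINEAR CONVERGENCE FOR ALMOST EVERY SEMI-INFINITE PROGRAMME WITH LIPSCHITZ GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

An exchange algorithm for minimizing the $L_\infty$ exact penalty function of a semi-infinite programme is described. Each step uses one exact global maximizer of the constraint, and first derivatives with respect to the decision variables. Suppose the index set is compact, the constraint is continuous, and these derivatives are locally Lipschitz in all arguments. Then, for almost every polynomial perturbation of the constraint's right hand side and almost every linear perturbation of the objective, the algorithm converges R-superlinearly to the minimizer of the penalty function over a given box, provided that minimizer is interior. The rate counts every maximization. Convexity, second derivatives and differentiability in the index are not assumed, so no implicit function theorem is available. If the data are also semialgebraic or analytic, with a semialgebraic index set, only the objective need be perturbed, and the R-order exceeds one. The main result fails for every algorithm using the same information if Lipschitz continuity is weakened to Hölder continuity, or if the constraint is left unperturbed.

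## 1 Introduction.

Price and Coope [14] showed that a method based on the $L_\infty$ exact penalty function converges globally on $C^1$ Semi-Infinite Programming (SIP) problems with finitely many global maximizers, and that no implicit function theorem is needed to prove this. For a fast rate they still require more smoothness. The usual superlinear theory takes the constraint to be $C^2$, with nondegenerate maximizers which can be followed as smooth functions of the decision variables [7,17]. For smooth data such conditions hold generically [18]. For rough data they cannot be stated. It is shown here that, for almost all problems with Lipschitz gradients, superlinear convergence can also be obtained without an implicit function theorem.

The problem is

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g(x,t)\le 0\quad\forall t\in T.\tag{1}$$

Unless otherwise stated, the following holds throughout.

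**Assumption 1.1** *The set $T\subset\mathbb R^p$ is non-empty and compact, and $g$ is continuous. The gradients $\nabla f$ and $\nabla_x g$ exist, and are Lipschitz on bounded subsets of $\mathbb R^n$ and $\mathbb R^n\times T$ respectively.*

Thus $T$ may be a Cantor set, and $g$ may be nowhere differentiable in $t$. The words "almost every" refer to Lebesgue measure on the parameters of the family

$$\min_{x\in\mathbb R^n} f(x)-v^Tx\quad\text{subject to}\quad g(x,t)+P(t)\le 0\quad\forall t\in T,\tag{2}$$

where $v\in\mathbb R^n$, and $P$ is a polynomial on $\mathbb R^p$ of degree at most $2n+2$. The main result, Corollary 5.4, holds for every choice of $f$, $g$ and $T$.

The algorithm sees only one value and one subgradient of the penalty function per step, so the closest earlier work is in nonsmooth optimization. The $\mathcal{VU}$ method of Mifflin and Sagastizábal [12] converges superlinearly in its serious steps on suitably structured convex functions. Lewis and Wylie [11] use second derivatives, and treat maxima of finitely many smooth functions. Gebken and Ulbrich [6] use higher order models and permit infinite index sets, but their rate counts all evaluations only for finite maxima. Charisopoulos and Davis [3] obtain a superlinear rate from first derivatives when the minimum is sharp and its value is known. For generic semialgebraic problems, Davis and Jiang [4] obtain a nearly linear local rate from first derivatives. None of these results applies under Assumption 1.1 alone.

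The method below fits a version of Euler's identity for homogeneous functions to the observed values and gradients. Jacobson and Oksman [8] did this for smooth functions with a scalar degree of homogeneity. Here the degree is an unknown matrix, which distinguishes the $\mathcal U$ and $\mathcal V$ subspaces of [10]. Choosing the consistent model with the least predicted value follows Kelley [9], and the analysis is related to the eluder dimension argument of [16]. That the identity holds for almost every problem is deduced from a theorem of Caravenna and Daneri [2] on the faces of convex functions.

## 2 The penalty function and the Euler relation.

Fix $\mu>0$. The $L_\infty$ exact penalty function for (2) is

$$\phi(x)=f(x)-v^Tx+\mu\theta(x),\quad\text{where}\quad\theta(x)=\max_{t\in T}\,[g(x,t)+P(t)]_+ .$$

Any feasible local minimizer of $\phi$ is a local solution of (2). Conversely, suppose a local solution $x^*$ satisfies the regularity condition of [14], namely $g(x^*,t)+P(t)+e^T\nabla_xg(x^*,t)\le-2\kappa<0$ on $T$ for some vector $e$. Then $x+\theta(x)e/\kappa$ is feasible for all $x$ near $x^*$, and so $x^*$ is a local minimizer of $\phi$ for all large $\mu$. Attention is therefore confined to $\phi$. By taking a countable union of null sets, the results below hold for all positive integers $\mu$ at once.

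Adjoin an isolated index $\circ$ to $T$, and put

$$G_\circ(x)=f(x)-v^Tx,\qquad G_t(x)=G_\circ(x)+\mu\,(g(x,t)+P(t))\quad(t\in T).$$

Then $\phi=\max_tG_t$. If $G_t(x)=\phi(x)$, the index $t$ and the gradient $w=\nabla G_t(x)$ are called *active* at $x$. The subdifferential $\partial\phi(x)$ is the convex hull of the active gradients. An *evaluation* at $x$ returns $\phi(x)$ and one arbitrary active gradient. It costs one global maximization over $T$.

**Definition 2.1** *Let $x^*$ be a local minimizer of $\phi$, and let $r(x)=\phi(x)-\phi(x^*)$. The Euler relation holds at $x^*$ iff there is a symmetric matrix $E_*$, with $\frac12I\preceq E_*\preceq I$, such that*

$$r(x)=w^TE_*(x-x^*)+o(r(x))\quad\text{as }x\to x^*,\tag{3}$$

*uniformly over the gradients $w$ active at $x$. It holds with exponent $\beta>0$ iff the error term is $O(r(x)^{1+\beta})$.*

A positive definite quadratic satisfies (3) with $E_*=\frac12I$. The other extreme is a sharp minimum.

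**Proposition 2.2** *If $r(x)\ge c\|x-x^*\|$ near $x^*$, with $c>0$, then (3) holds with $E_*=I$. For this it suffices that $\nabla f$ and $\nabla_xg$ are continuous.*

**Proof.** Let $t$ be active at $x=x^*+\xi$, with gradient $w$. By compactness, $t$ is within $o(1)$ of an index $\tau$ which is active at $x^*$. Now

$$G_\tau(x)-G_\tau(x^*)\le r(x)\le G_t(x)-G_t(x^*),$$

and both bounds equal $w^T\xi+o(\|\xi\|)$. □

Alexandrov's theorem [15, Theorem 13.51] states that a finite convex function has a second order Taylor expansion at almost every point. The next result is a known consequence (compare [1]).

**Proposition 2.3** *Fix $P$ and a non-empty compact set $X$. For almost every $v$, $\phi$ has a unique minimizer $x^*$ over $X$, and for some $c>0$*

$$r(x)\ge c\|x-x^*\|^2\quad\forall x\in X.\tag{4}$$

**Proof.** The function $h(v)=\max_{x\in X}[v^Tx-f(x)-\mu\theta(x)]$ is convex and globally Lipschitz. Let it have a second order expansion at $v$. Each minimizer $x^*$ is a subgradient of $h$ at $v$, and so equals $\nabla h(v)$. Hence, for some $C>0$, all $e\in\mathbb R^n$ and all $x\in X$,

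$$e^Tx-\phi(x)\le h(v+e)\le-\phi(x^*)+e^Tx^*+C\|e\|^2 .$$

Take $e=(x-x^*)/2C$. □

## 3 Existence of an Euler relation.

Minimizers of $\phi$ usually lie where $\phi$ is not differentiable, so applying Alexandrov's theorem to $\phi$ itself gives no information about them. The argument is instead made on the faces of two convex value functions.

Let $h:\mathbb R^m\to\mathbb R$ be convex, and differentiable at $u$. The *face* $F(u)$ is the set of points at which $h$ is differentiable with gradient $\nabla h(u)$. It is convex, and $h$ is affine on it. Caravenna and Daneri [2] prove that, when Lebesgue measure is disintegrated over the faces, almost every conditional measure is equivalent to the $k$-dimensional Hausdorff measure on its face, where $k$ is the dimension of that face. With Alexandrov's theorem this gives the following.

**Theorem 3.1** *For almost every $u$, the function $h$ is differentiable at $u$, the point $u$ lies in the relative interior of $F(u)$, and $h$ has a second order expansion at each point of a dense subset of $F(u)$.* □

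Such a point $u$ is called *typical* for $h$.

Fix a closed ball $B\subset\mathbb R^n$. By Assumption 1.1 there is an $L>0$, independent of $v$ and $P$, such that each function

$$H_t(x)=G_t(x)+v^Tx+\tfrac12L\|x\|^2$$

is strongly convex on $B$ with modulus one. These functions do not depend on $v$. Let $\psi_P=\max_tH_t$ on $B$, and $\psi_P=+\infty$ elsewhere. The conjugate $\psi_P^*$ is finite and differentiable everywhere. Its gradient $x(u,P)$ is the unique minimizer of $\psi_P(x)-u^Tx$. This point is continuous in $(u,P)$, and Lipschitz in $u$ with constant one.

The first result concerns the set $\Gamma(x)=\{t\in T: g(x,t)+P(t)=\theta(x)\}$. The constraint is said to *decay quadratically* at $x$ iff $\Gamma(x)$ is empty or, for some $\epsilon>0$,

$$g(x,t)+P(t)\le\theta(x)-\epsilon\,\mathrm{dist}(t,\Gamma(x))^2\quad\forall t\in T.\tag{5}$$

**Proposition 3.2** *For almost every $P$, the following is true for almost every $u$. If $x=x(u,P)$ is interior to $B$, then $\Gamma(x)$ has at most $n+1$ members, and the constraint decays quadratically at $x$.*

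**Proof.** As $T$ is compact, the pairs $(x,P)$ with these two properties form a countable union of closed sets. The exceptional pairs $(u,P)$ therefore form a Borel set. By Fubini's theorem it suffices to fix $u$, and prove the claim for almost every $P$.

Since $\psi_P(x)$ is jointly convex in $(x,P)$, the finite function

$$W(P)=\min_x\,[\psi_P(x)-u^Tx]$$

is convex. Let $P$ be typical for $W$, and let $x=x(u,P)$ be interior to $B$. By Carathéodory's theorem, $u$ is a convex combination $\sum\lambda_i\nabla H_{t_i}(x)$ over at most $n+1$ distinct active indices. Define

$$Q(t)=\prod_{i:\,t_i\in T}\|t-t_i\|^2 ,$$

where an empty product is one. This polynomial has degree at most $2n+2$, is non-negative, and vanishes at each $t_i\in T$. So, on $B$,

$$\psi_P\ \ge\ \psi_{P-sQ}\ \ge\ \sum\lambda_iH_{t_i},\qquad 0\le s\le1.$$

After the linear term with gradient $u$ is subtracted, the two outer functions are both minimized at $x$, where they agree. Hence $W$ is constant on the segment from $P-Q$ to $P$.

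Any subgradient of $W$ at the midpoint of this segment supports $W$ along the whole segment, and so equals $\nabla W(P)$. Thus the midpoint lies in $F(P)$. Because $P$ is in the relative interior of $F(P)$, the segment can be prolonged beyond $P$ within the face. This gives $W(P+\epsilon Q)=W(P)$ for some $\epsilon>0$.

Now $\psi_{P+\epsilon Q}\ge\psi_P$, and $x(u,P)$ is unique. Equality of the two minima therefore forces $\psi_{P+\epsilon Q}(x)=\psi_P(x)$. In other words

$$g(x,t)+P(t)+\epsilon Q(t)\le\theta(x)\quad\forall t\in T.$$

Hence $\Gamma(x)$ consists of the points $t_i\in T$. If there are any such points, $Q(t)$ is at least a positive multiple of the squared distance from $t$ to the nearest of them, and (5) follows. □

Next, fix $P$. Let $u$ be typical for $\psi_P^*$, with $x^*=x(u,P)$ interior to $B$, and put

$$\Psi(\xi)=\psi_P(x^*+\xi)-\psi_P(x^*)-u^T\xi,\qquad S=\partial\Psi(0)=F(u)-u.$$

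Let $\mathcal V$ be the span of the compact convex set $S$, and let $\mathcal U=\mathcal V^\perp$. Write $\xi=\xi_{\mathcal U}+\xi_{\mathcal V}$ for the corresponding decomposition, and define $E_*\xi=\frac12\xi_{\mathcal U}+\xi_{\mathcal V}$.

**Proposition 3.3** *Suppose that*

$$\Psi(y)=O(\|y\|^2)\quad\text{as }y\to0\text{ in }\mathcal U.\tag{6}$$

*Then, as $\xi\to0$, $\|\xi_{\mathcal V}\|=O(\Psi(\xi))$, and $\Psi(\xi)-\gamma^TE_*\xi=o(\Psi(\xi))$ uniformly over $\gamma\in\partial\Psi(\xi)$.*

**Proof.** Throughout, $y,a\in\mathcal U$ and $z,b\in\mathcal V$. Strong convexity gives $\Psi(\xi)\ge b^T\xi+\frac12\|\xi\|^2$ for all $b\in S$, and $S$ contains a neighbourhood of the origin in $\mathcal V$. Also $\Psi$ is Lipschitz near the origin. With (6), these facts give constants $c,C>0$ such that

$$c\,(\|y\|^2+\|z\|)\le\Psi(y+z)\le C\,(\|y\|^2+\|z\|)\tag{7}$$

for small $y$ and $z$. This proves the first claim.

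For $s>0$ define $\Psi_s(y+z)=s^{-2}\Psi(sy+s^2z)$. It is shown next that $\Psi_s$ converges as $s\to0$. By (7) and convexity, each sequence $s\to0$ has a subsequence along which $\Psi_s$ converges locally uniformly to a finite convex function $\Psi_0$. Along it $\Psi_s$ epi-converges to $\Psi_0$, and so the conjugates

$$\Psi_s^*(a+b)=s^{-2}\,\Psi^*(sa+b)\tag{8}$$

epi-converge to $\Psi_0^*$ [15, Theorems 7.17 and 11.34].

If $b\notin S$ then $\Psi^*(b)>0$, and (8) tends to infinity uniformly near $a+b$. If $b\in S$ then $\Psi^*$ and its gradient vanish at $b$, and (8) is at most $\frac12\|a\|^2$. The domain of $\Psi_0^*$ is therefore $\mathcal U+S$, which has non-empty interior. On that interior epi-convergence implies pointwise convergence [15, Theorem 7.17].

As $u$ is typical, $\Psi^*$ has a second order expansion, with Hessian $A(b)$ say, at a dense set of points $b$ in the relative interior of $S$. At these points (8) gives

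$$\Psi_0^*(a+b)=\tfrac12a^TA(b)\,a .$$

The right hand side does not depend on the subsequence. A closed convex function whose domain has non-empty interior is determined by that interior and by its values on a dense subset of it. Hence $\Psi_0$ is unique, and $\Psi_s\to\Psi_0$ locally uniformly as $s\to0$.

Letting $s\to0$ in the identity $\Psi_s(\tau y+\tau^2z)=\tau^2\Psi_{s\tau}(y+z)$ now yields

$$\Psi_0(\tau y+\tau^2z)=\tau^2\,\Psi_0(y+z)\quad\forall\tau>0.$$

If $a+b\in\partial\Psi_0(y+z)$, it follows that $\tau^2\Psi_0(y+z)-\tau a^Ty-\tau^2b^Tz$ is least at $\tau=1$. Differentiating in $\tau$,

$$\Psi_0(y+z)=\tfrac12a^Ty+b^Tz.\tag{9}$$

Finally, write a small $\xi\ne0$ as $sy+s^2z$, with $\|y\|^2+\|z\|=1$. If $\gamma\in\partial\Psi(\xi)$, then $a=\gamma_{\mathcal U}/s$ and $b=\gamma_{\mathcal V}$ satisfy $a+b\in\partial\Psi_s(y+z)$, and

$$s^{-2}\left[\Psi(\xi)-\gamma^TE_*\xi\right]=\Psi_s(y+z)-\tfrac12a^Ty-b^Tz .$$

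By locally uniform convergence, $(y,z,a,b)$ stays bounded as $\xi\to0$, and each of its cluster points satisfies $a+b\in\partial\Psi_0(y+z)$. So the right hand side tends to zero, by (9). Since $\Psi(\xi)\ge cs^2$, the second claim follows. □

In the next theorem the data are called *definable* iff $T$, and the restrictions of $f$ and $g$ to $x$ in each closed ball, are definable in an o-minimal structure on the real field [5]. If $T$ is semialgebraic, and $f$ and $g$ are semialgebraic or real analytic, this is so in a polynomially bounded structure.

**Theorem 3.4**

1. *For almost every $P$, and then for almost every $v$, the Euler relation holds at every local minimizer of $\phi$.*
2. *For every $P$, and almost every $v$, it holds at every local minimizer of $\phi$ at which the constraint decays quadratically.*
3. *If the data are definable, then for every $P$, and almost every $v$, it holds at every local minimizer of $\phi$. If the structure is polynomially bounded, it holds with a positive exponent.*

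**Proof.** Countably many balls suffice, so consider only minimizers interior to $B$. Fix $P$, chosen as in Proposition 3.2 for item 1. Let $Z$ be the null set of points $u$ which are not typical for $\psi_P^*$. For item 1, add to $Z$ the exceptional points of Proposition 3.2. For item 3, add those points having no neighbourhood on which $\psi_P^*$ is $C^3$ with Hessian of constant rank. These form a null set, by cell decomposition [5].

The map $u\mapsto u-Lx(u,P)$ is Lipschitz, so the image of $Z$ is null. Let $v$ lie outside this image, and outside the exceptional sets of Proposition 2.3 for all closed balls with rational centre and radius.

Let $x^*$ be a local minimizer of $\phi$ interior to $B$. Then (4) holds near $x^*$. Also $u=v+Lx^*$ lies in $\partial\psi_P(x^*)$. Hence $x^*=x(u,P)$ and $v=u-Lx(u,P)$, so $u\notin Z$. For this $u$,

$$\Psi(\xi)=r(x^*+\xi)+\tfrac12L\|\xi\|^2,\qquad S=\partial\phi(x^*).$$

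It is now shown that (6) holds. In items 1 and 2 the constraint decays quadratically at $x^*$. Let $y\in\mathcal U$ be small, and note that $y$ is orthogonal to every gradient active at $x^*$. Suppose $\Gamma(x^*)$ is non-empty, and let $t\in T$ be at distance $\delta$ from it. Comparing $\nabla G_t(x^*)$ with the gradient at a nearest point of $\Gamma(x^*)$, and using (5),

$$G_t(x^*+y)-\phi(x^*)\le-\mu\epsilon\delta^2+C\delta\|y\|+C\|y\|^2\le C'\|y\|^2,$$

with constants independent of $t$. The same bound holds for the index $\circ$ if it is active. An inactive index $\circ$ can be ignored near $x^*$, as can all of $T$ when $\Gamma(x^*)$ is empty. Thus (6) holds.

In item 3, let $A=\nabla^2\psi_P^*(u)$. By the constant rank theorem, the convex set $F(u)$ is a manifold near $u$ with tangent space $\ker A$. Hence $\mathcal V=\ker A$, and $A$ is invertible on $\mathcal U$. Given a small $y\in\mathcal U$, choose $a\in\mathcal U$ with $Aa=y$. Then $\xi=x(u+a,P)-x^*$ equals $y+O(\|y\|^2)$. As $a\in\partial\Psi(\xi)$, it follows that $\Psi(\xi)\le a^T\xi=O(\|y\|^2)$. Since $\Psi$ is Lipschitz near the origin, (6) holds again.

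Proposition 3.3 therefore applies. If $w$ is active at $x^*+\xi$, then $\gamma=w+L\xi$ lies in $\partial\Psi(\xi)$, and

$$r(x^*+\xi)-w^TE_*\xi=\Psi(\xi)-\gamma^TE_*\xi+\tfrac12L\|\xi_{\mathcal V}\|^2=o(\Psi(\xi)).$$

By (4), $\Psi(\xi)=O(r(x^*+\xi))$, and (3) follows.

For the last assertion, take the supremum of $|r(x)-w^TE_*(x-x^*)|/r(x)$ over all $x$ in a fixed small ball about $x^*$ with $0<r(x)\le s$, and all $w$ active at $x$. This is a definable function of $s$ which tends to zero with $s$. In a polynomially bounded structure such a function is $O(s^\beta)$ for some $\beta>0$ [5]. □

Items 2 and 3 allow $P=0$, and allow a continuum of global maximizers.

## 4 An exchange algorithm for SIP.

Choose a centre $\bar x$, and put $d_*=E_*(x^*-\bar x)$. Relation (3) then says that

$$\phi(x)\approx c+w^T\big(E(x-\bar x)-d\big)$$

when $(c,E,d)=(\phi(x^*),E_*,d_*)$. Each evaluation thus gives one approximate *linear* equation in the unknown $\omega=(c,E,d)$. With $E$ symmetric, $\omega$ has $N=\frac12(n+1)(n+2)$ components.

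The local procedure keeps the set of all $\omega$ consistent with these equations. It selects the member predicting the least optimal value, and evaluates $\phi$ at the minimizer which that member predicts. Its inputs are $\bar x$, the value $\phi(\bar x)$, a radius $\rho>0$, and a positive non-decreasing tolerance function $\eta$ on $(0,\infty)$. It starts with $k=1$ and

$$\Omega_1=\left\{(c,E,d):\ \phi(\bar x)-\sqrt\rho\le c\le\phi(\bar x),\ \ \tfrac12I\preceq E\preceq I,\ \ \|d\|\le\rho\right\}.$$

**Local Procedure:**

1. If $\Omega_k$ is empty, stop. Otherwise let $\omega_k=(c_k,E_k,d_k)$ minimize $c$ over $\Omega_k$.
2. Evaluate at $x^{(k)}=\bar x+E_k^{-1}d_k$, obtaining an active gradient $w_k$. Put $\Delta_k=\phi(x^{(k)})-c_k$. If $\Delta_k\le0$, stop.
3. Put $\eta_k=\eta(\Delta_k)$, and define
$$R_k(\omega)=\phi(x^{(k)})-c-w_k^T\big(E(x^{(k)}-\bar x)-d\big),$$
$$\Omega_{k+1}=\{\omega\in\Omega_k:\ |R_k(\omega)|\le\eta_k\Delta_k\}.$$
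4. Increase $k$ by one, and return to step 1.

The subproblem in step 1 is a convex semidefinite programme, whether or not the SIP is convex. Each iteration adds two linear inequalities to it. No maximizer is followed from one iterate to the next.

The complete algorithm supplies the inputs without knowing any constant of the problem. It works in a box $X$, and uses an *auxiliary method*. This is any method whose best value in $X$ after $k$ evaluations is within $O(k^{-a})$ of $\min_X\phi$, for some $a>0$. For convex problems the projected subgradient method will serve. For general problems, sampling on successively finer grids gives $a=1/n$.

**Algorithm Summary:** For $j=1,2,\dots$ perform the following cycle.

1. Continue the auxiliary method for $2^j$ evaluations.
2. Let $\bar x$ be the best point of $X$ evaluated so far, and put $\rho=1/j$.
3. For each $l=1,\dots,j$, run the local procedure twice, for at most $2^{j-l}$ iterations each time. The first run uses the constant tolerance $\eta=\exp(-4^l)$, and the second uses $\eta(\Delta)=\Delta^{1/l}$.

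Cycle $j$ makes at most $3\cdot2^j$ evaluations. The best point of $X$ among the first $k$ evaluations, counting those of every kind, is denoted by $\hat x_k$.

## 5 Convergence.

The rate comes from comparing two bounds on volume. Each new pair of inequalities removes most of $\Omega_k$, yet a set of models near the true one always survives.

**Proposition 5.1** *Let $\Omega\subset\mathbb R^N$ be compact and convex, let $R$ be affine, and let $R(\omega)=\Delta>0$ for some $\omega\in\Omega$. For $\eta>0$, the set $\Omega'=\Omega\cap\{|R|\le\eta\Delta\}$ satisfies*

$$\operatorname{vol}\Omega'\le2(N+1)\,\eta\,\operatorname{vol}\Omega .$$

**Proof.** Assume $\eta<1$ and $\Omega'$ is non-empty, as otherwise there is nothing to prove. Then $R$ is not constant. For integers $0\le m\le1/(2\eta)$, the sets $(1-2m\eta)\Omega'+2m\eta\,\omega$ lie in $\Omega$. On the $m$th set $R$ is within $\eta\Delta$ of $2m\eta\Delta$, so these sets overlap only in null sets. Their total volume is $\operatorname{vol}\Omega'$ times

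$$\sum_m(1-2m\eta)^N\ \ge\ \int_0^{1/(2\eta)}(1-2\eta s)^N\,ds=\frac1{2(N+1)\eta}.\qquad\square$$

**Theorem 5.2** *Let the Euler relation hold at a local minimizer $x^*$ of $\phi$. For each tolerance function below there is a $\rho_0>0$ with the following property. If $\|\bar x-x^*\|\le\rho\le\rho_0$, then the local procedure either stops at a point where $r=0$, or satisfies the stated bound for all $k$.*

1. *If $\eta$ is a constant $\delta\in(0,1)$, then*
$$\min_{i\le k}r(x^{(i)})\le\frac2\delta\,\big[2(N+1)\delta\big]^{k/N}.$$
2. *If the relation holds with exponent $\beta$, and $\eta(\Delta)=\Delta^b$ with $0<b<\min(\beta,1)$, then*
$$\min_{i\le k}r(x^{(i)})\le\exp\left(-\Big(1+\frac b{6N}\Big)^{k-1}\right).$$

**Proof.** Every iterate lies within $2\rho$ of $\bar x$, and hence within $3\rho$ of $x^*$. Near $x^*$ the function $\phi$ is Lipschitz, and the active gradients are bounded. So, if $\rho_0$ is small enough:

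- $\omega_*=(\phi(x^*),E_*,d_*)$ lies in $\Omega_1$;
- $\Delta_i\le2\sqrt\rho<1$, and $R_i$ varies by at most one over $\Omega_1$;
- $r_i=r(x^{(i)})$ is non-negative, and $|R_i(\omega_*)|\le\frac12\eta(r_i)r_i$ by (3), the bound being read as zero if $r_i=0$.

If $\omega_*\in\Omega_i$ then $c_i\le\phi(x^*)$, and so $r_i\le\Delta_i$. Either the procedure stops with $r_i=0$, or

$$|R_i(\omega_*)|\le\tfrac12\eta_i\Delta_i,\tag{10}$$

and $\omega_*\in\Omega_{i+1}$. By induction these statements hold at every iteration. Assume from now on that the procedure does not stop.

Let $J$ be any non-empty finite set of iterations. Impose the inequalities $|R_i|\le\eta_i\Delta_i$ on $\Omega_1$ for $i\in J$ only, in increasing order of $i$, and call the final set $\Omega_J$. The set to which the $i$th inequality is applied contains $\Omega_i$, and hence contains $\omega_i$. Moreover $R_i(\omega_i)=\Delta_i$, by the choice of $x^{(i)}$. Proposition 5.1 therefore applies at each stage.

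On the other hand, put $\sigma=\frac12\min_{i\in J}\eta_i\Delta_i$. By (10), $\Omega_J$ contains $\omega_*+\sigma(\Omega_1-\omega_*)$. As $\Omega_1$ has positive volume,

$$\Big(\tfrac12\min_{i\in J}\eta_i\Delta_i\Big)^N\le\frac{\operatorname{vol}\Omega_J}{\operatorname{vol}\Omega_1}\le\prod_{i\in J}2(N+1)\eta_i.\tag{11}$$

Item 1 follows on taking $J=\{1,\dots,k\}$.

For item 2, arrange the numbers $\log(1/\Delta_i)$, $i\le k$, in increasing order as $\ell_1\le\dots\le\ell_k$. Put $s_m=\ell_1+\dots+\ell_m$ and $\kappa=b/(6N)$. If $\rho_0$ is small, then $\ell_1\ge1/\kappa$ and $b\ell_1\ge2\log(2N+2)$. Apply (11) to the iterations giving $\ell_1,\dots,\ell_m$. Taking logarithms,

$$3N\ell_m\ \ge\ N\big(\log2+(1+b)\ell_m\big)\ \ge\ bs_m-m\log(2N+2)\ \ge\ \tfrac12bs_m .$$

Hence $\ell_m\ge\kappa s_m$, and so $s_m\ge(1+\kappa)s_{m-1}$. Therefore

$$\ell_k\ge\kappa(1+\kappa)^{k-1}\ell_1\ge(1+\kappa)^{k-1}.$$

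Since $r_i\le\Delta_i$, this is the required bound. □

**Theorem 5.3** *Given:*

1. *The minimizer $x^*$ of $\phi$ over $X$ is interior to $X$, and satisfies (4).*
2. *The Euler relation holds at $x^*$.*

*Then $\|\hat x_k-x^*\|^{1/k}\to0$. If the relation holds with a positive exponent, there is a $q>1$ such that $\|\hat x_k-x^*\|\le\exp(-q^k)$ for all large $k$.*

**Proof.** By (4) and the rate of the auxiliary method, the centre in cycle $j$ satisfies $\|\bar x-x^*\|=O(2^{-aj/2})$. For large $j$ this is less than $\rho=1/j$, and all points within $3\rho$ of $x^*$ lie in $X$.

Fix $l$. For all large $j$, item 1 of Theorem 5.2 applies to the run with $\delta=\exp(-4^l)$. If cycle $j$ is the last one completed within $k$ evaluations, then $k\le12\cdot2^j$. Provided $4^l>\log(2N+2)$, it follows that

$$\limsup_{k\to\infty}\frac{\log r(\hat x_k)}k\le-\frac{4^l-\log(2N+2)}{12N\,2^l}.$$

As $l$ is arbitrary, $r(\hat x_k)^{1/k}\to0$.

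If the relation holds with exponent $\beta$, fix $l\ge2$ with $1/l<\beta$. Item 2 of Theorem 5.2 gives

$$\log\frac1{r(\hat x_k)}\ge\Big(1+\frac1{6Nl}\Big)^{2^{-l}k/12-1}$$

for all large $k$. In both cases (4) converts the bound on $r$ into the stated bound on the distance. □

**Corollary 5.4** *Let Assumption 1.1 hold, and fix $\mu>0$ and a box $X$. For almost every $P$, and then for almost every $v$, $\phi$ has a unique minimizer $x^*$ over $X$. If $x^*$ is interior to $X$, then*

$$\lim_{k\to\infty}\|\hat x_k-x^*\|^{1/k}=0 .$$

*If the data are also definable, the same is true with $P=0$ for almost every $v$. If in addition the structure is polynomially bounded, the convergence has R-order greater than one.*

**Proof.** Combine Proposition 2.3 with Theorems 3.4 and 5.3. □

The proofs of Theorems 5.2 and 5.3 use only the continuity of the gradients. By Proposition 2.2, the algorithm is therefore also superlinear on $C^1$ problems, without any perturbation, whenever the minimizer of $\phi$ over $X$ is unique, interior and sharp.

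## 6 Conclusion.

For almost every problem in the family (2), Lipschitz continuity of $\nabla f$ and $\nabla_xg$ is enough for superlinear convergence. The global maximizers need not move continuously with $x$, and only one of them is required at each step. Appendix A shows that no smaller Hölder exponent will do, and that the perturbation of the constraint cannot in general be omitted.

The results are asymptotic, and assume exact maximization and exact solution of the subproblems. They give no bound on the number of evaluations before the fast rate sets in. For non-convex problems the grid sampling used to find the global minimizer may take a number of evaluations exponential in $n$; Theorem 5.2 does not depend on it. The algorithm has not been tested numerically.

## Appendix A.

Here an algorithm is any rule choosing each point as a Borel function of $v$, $P$ and the results of earlier evaluations. It is *at best linear* on a problem iff, for some $\kappa>0$ and all large $k$, each of its first $k$ points is at distance at least $\kappa^k$ from the solution. The construction below is a form of the nested interval argument of [13], arranged so that one function serves for almost all linear perturbations.

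**Theorem A-1.** *Fix $\mu>0$, $\alpha\in(0,1)$ and an algorithm.*

1. *There is a convex problem, satisfying Assumption 1.1 except that $\nabla f$ is only required to be $\alpha$-Hölder, on which the algorithm is at best linear for a set of $(v,P)$ of positive measure.*
2. *There is a linear SIP, satisfying Assumption 1.1 and having exactly one global maximizer at each $x$, on which the algorithm is at best linear for $P=0$ and a set of $v$ of positive measure.*

**Proof.** Choose an even integer $K$ with $\log K/\log(K+2)>\alpha$. Starting from the cell $[0,1]$, divide each cell into $K+2$ equal parts. According to an independent fair coin, delete either the two middle parts or the two end parts. The other $K$ parts are cells of the next generation. Index each coin by the generation of its cell and the rank of that cell from the left. For every $i$, the two possible positions of the $i$th child of a cell have disjoint interiors.

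Let $\nu$ be the probability measure giving mass $K^{-l}$ to each cell of generation $l$, and put

$$h(x)=\int[x-s]_+\,d\nu(s).$$

Then $h$ is convex, and $h'$ is the distribution function of $\nu$. An interval of length $(K+2)^{-l}$ has mass at most $2K^{-l}$, so $h'$ is $\alpha$-Hölder. Both deletions are symmetric, so the centre of mass of each cell is its midpoint. Consequently, if $x$ is not interior to a given cell, $h(x)$ and $h'(x)$ do not depend on the coins of that cell or of its descendants.

By the Borel–Cantelli lemma, almost every $\lambda\in(0,1)$ satisfies

$$\mathrm{dist}(\lambda,K^{-l}\mathbb Z)\ge K^{-2l}\quad\text{for all large }l.\tag{12}$$

Fix such a $\lambda$. Let $I_l$ be the cell of generation $l$ with rank $\lceil\lambda K^l\rceil$. These cells are nested, and their common point $x_\lambda$ is the unique minimizer of $h(x)-\lambda x$.

Consider any rule which chooses points using earlier values of $h$ and $h'$. Condition on all coins except those of the cells $I_l$. Reveal the latter in order, starting with $l=0$, as follows. When a point $x$ is chosen, and for as long as $x$ is interior to $I_l$, reveal the coin of $I_l$ and increase $l$. The coins known at the end of this loop determine $h(x)$ and $h'(x)$.

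Each coin revealed ends the current loop with conditional probability at least $\frac12$. If one of the first $k$ points is interior to $I_{3k}$, then fewer than $k$ of the first $3k$ coins have ended a loop. By Hoeffding's inequality this has probability at most $e^{-k/6}$. So, almost surely, for all large $k$ none of the first $k$ points is interior to $I_{3k}$. By (12), each of them then satisfies $|h'(x)-\lambda|\ge K^{-6k}$. Hölder continuity gives $|x-x_\lambda|\ge cK^{-6k/\alpha}$ for some $c>0$.

For item 1, take $n=1$, $f=h$, $g\equiv-1$ and $T=[0,1]$. Consider all $v=\lambda\in(0,1)$, and all $P$ with $|P|<1$ on $T$.

For item 2, take $n=2$, $T=[0,1]$, $f(x)=x_2$ and

$$g(x,t)=tx_1-h^*(t)-x_2 .$$

The conjugate $h^*$ is continuous on $T$. The only global maximizer is $t=h'(x_1)$, and the maximum is $h(x_1)-x_2$. Consider all $v$ with $0<1-v_2<\mu$ and $\lambda=v_1/(1-v_2)\in(0,1)$. For these $v$ the solution is $(x_\lambda,h(x_\lambda))$.

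In both cases an evaluation reveals no more than $h$ and $h'$ at one point. So, for almost every parameter in a non-empty open set, the algorithm is almost surely at best linear. By Fubini's theorem there is one outcome of the coins for which it is at best linear for almost every parameter in that set. □
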